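Claude

*Autonomous unpublished manuscript*

Research Note

# Learning clausal theories from interpretations with $n$ facts takes $n^r\,2^{\Theta(\sqrt{\log n})}$ examples

## Abstract

We determine how many interpretations are needed to learn a range-restricted clausal theory, as a function of the number $n$ of facts in an example. Suppose that the clauses have a bounded number of variables, at most $r$ head atoms, and one of $\beta$ given bodies. In the worst case over all alphabets and atom sizes, the sample complexity is $\varepsilon^{-1}\beta n^r2^{\Theta(\sqrt{\log n})}$. The last factor is absent for ground clauses and appears with the first variable. For one variable we also find the constant in the optimal one-sided mistake bound. This bound is $\beta n^r2^{(c_r+o(1))\sqrt{\log n}}$, where $c_1=1$, $c_2$ is the golden ratio, and $c_r=c_{r-1}+1/c_r$. The algorithm of De Raedt and Džeroski attains these bounds. So does a new algorithm, whose running time is a polynomial of degree independent of the number of variables. The main tool is an inequality that limits how far many different substitutions can merge a set of terms.

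## 1. Introduction

Learning from interpretations is one of the few settings of inductive logic programming with a general positive result. De Raedt and Džeroski [7] proved that $jk$-clausal theories, whose clauses have at most $k$ literals of size at most $j$, can be PAC-learned from positive examples with one-sided error. Their algorithm, Learn-Clausal-Theory, extends Valiant's algorithm for $k$-CNF [19]: it lists the candidate clauses and deletes those that an example falsifies. Their sample bound is proportional to the number of candidates, which is exponential in $j$. They propose declarative bias as the way to reduce it.

Counting candidates ignores how informative a small example is. Whenever the body of a clause is satisfied in a model, an instance of a head atom must be among its facts. A model with few facts should therefore rule out most heads. For ground clauses, a classical theorem on set pairs [11] confirms this. If heads have at most $r$ atoms and examples have at most $n$ facts, the algorithm revises its theory at most $\binom{n+r}{r}$ times per body, however many candidates there are. The argument fails for clauses with variables, because a substitution can send exponentially many atoms to the same fact, and every example can use a different substitution. We ask what the variables really cost.

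They cost a factor $2^{\Theta(\sqrt{\log n})}$, both in mistakes and in random examples. This factor exceeds every power of $\log n$ and is smaller than every positive power of $n$. The upper bound is uniform in $j$ and in the alphabet. For clauses with one variable, our upper and lower mistake bounds have the same constant in the exponent, for every $r$. The bounds can be attained in time whose exponent does not grow with the number of variables, although the hypothesis of Learn-Clausal-Theory cannot be evaluated in such time unless FPT = W[1].

Sections 2 and 3 fix the logical and the learning framework. Section 4 proves the inequality on terms, and Section 5 derives the learning algorithm and the upper bounds. Section 6 gives the matching lower bounds. Section 7 discusses earlier work and what remains open.

## 2. Clausal theories and declarative bias

We use the notions of [7], over an alphabet with at least one constant. A *clause* $H\leftarrow B$ consists of two finite sets of atoms, the head $H$ and the body $B$. All clauses are *range-restricted*, so every variable of $H$ occurs in $B$. An *interpretation* is a finite set of ground atoms, called facts. We write $U_n$ for the set of interpretations with at most $n$ facts. The *size* of an atom or interpretation is its number of symbol occurrences.

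A *valuation* of a finite set $V$ of variables is a substitution that assigns a ground term to each of them. A *case* over $V$ is a pair $(\theta,M)$ of a valuation and an interpretation. A head $H$ *holds* in the case if $H\theta\cap M\ne\emptyset$. The *cases of $B$ in $M$* are the cases $(\theta,M)$ over $\mathrm{vars}(B)$ with $B\theta\subseteq M$. The clause $H\leftarrow B$ is *true* in $M$ if $H$ holds in all of them. A *model* of a theory is an interpretation in which all its clauses are true.

**Definition 1.** A *$(\beta,v,r)$-bias* is a set of clauses with at most $\beta$ different bodies, at most $v$ variables per clause, and at most $r$ atoms per head. A theory *over* the bias is any subset of it.

The definition bounds neither the alphabet nor the size of atoms, and a bias may be infinite. Every set of clauses used as a bias in [7] is of this form, with $v\le jk$ and $r\le k$.

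**Example 2.** The definite clauses with body $p(X)$ form a $(1,1,1)$-bias. Let $q$ have arity $b$. In the two-fact interpretation $\{p(a),q(a,\dots,a)\}$, all $2^b$ clauses $q(u_1,\dots,u_b)\leftarrow p(X)$ with $u_i\in\{X,a\}$ are true. Thus the number of clauses that survive an example is not bounded in terms of its number of facts.

An *expression* is a term or an atom. We identify it with its string of symbols in prefix notation, so no expression is a proper prefix of another. A valuation $\theta$ *unifies* $u$ and $u'$ if $u\theta=u'\theta$.

We write $\log$ for the logarithm to base 2, $\nu$ for $\sqrt{\log n}$, and $[a,b)$ for an interval of integers. Asymptotic bounds on mistakes and examples refer to $n\to\infty$ with $v$ and $r$ fixed. They are uniform in the bias.

## 3. PAC-learning and mistake bounds

A learner knows the bias and $n$. It receives models in $U_n$ of an unknown target theory over the bias. Its hypothesis is a set of interpretations.

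**Definition 3.** A learner is *one-sided* if its hypothesis always consists of models of the target. It is *monotone* if the hypothesis only grows as examples arrive. It makes a *mistake* when an example lies outside the current hypothesis. If examples are drawn independently from a distribution on the models of the target in $U_n$, the *error* of a hypothesis is the probability that an example lies outside it. A one-sided *PAC-learner* reaches error at most $\varepsilon$ with probability at least $1-\delta$, for every target and distribution.

The hypothesis of Learn-Clausal-Theory is the set of models of those clauses of the bias that no example has falsified. This learner is one-sided and monotone.

**Definition 4.** A *chain* of length $t$ is a sequence $(C_1,M_1),\dots,(C_t,M_t)$, with $C_i$ in the bias and $M_i\in U_n$, such that $C_i$ is false in $M_i$ and true in $M_l$ for all $l<i$. The chain is *independent* if $C_i$ is true in $M_l$ for all $l\ne i$.

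The next lemma collects standard arguments (cf. [9, 12, 16, 18]).

**Lemma 5.**

1. *The worst-case number of mistakes of Learn-Clausal-Theory is the greatest length of a chain. No one-sided learner has a smaller mistake bound.*
2. *A monotone one-sided learner with at most $K$ mistakes is a PAC-learner when given $\lceil(2K+8\ln(1/\delta))/\varepsilon\rceil$ examples.*
3. *If there is an independent chain of length $t\ge2$, then for $\varepsilon\le1/4$ and $\delta<1/2$ every one-sided PAC-learner needs more than $(t-1)/(16\varepsilon)$ examples.*

**Proof.** (1) Choosing one deleted clause at each mistake gives a chain. Conversely, take the empty target and present the interpretations of a chain in order. Before $M_i$ arrives, the examples are also consistent with the target $\{C_i\}$. A one-sided hypothesis must therefore exclude $M_i$.

(2) Let $N$ be the number of examples. Mark a round if the learner errs in it or its error is already at most $\varepsilon$. Given the past, each round is marked with probability at least $\varepsilon$. If the final error exceeds $\varepsilon$, so did all earlier errors, and at most $K\le\varepsilon N/2$ rounds are marked. By the Chernoff bound, this has probability at most $e^{-\varepsilon N/8}\le\delta$.

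(3) Take the empty target. Give $M_1$ probability $1-4\varepsilon$, and divide the rest equally among the other $M_i$. Suppose that at most $(t-1)/(16\varepsilon)$ examples are drawn. By Markov's inequality, with probability at least $1/2$ at least half of $M_2,\dots,M_t$ remain unseen. An unseen $M_i$ must be excluded, since the target could be $\{C_i\}$. The error is then at least $2\varepsilon$. □

## 4. How far substitutions can merge terms

One valuation can merge arbitrarily many atoms, as Example 2 shows. We prove that sufficiently varied valuations cannot all do so.

**Definition 6.** A nonempty finite sequence $\Theta$ of valuations of $V$ is *$L$-spread* if any two distinct expressions over $V$ are unified by at most $|\Theta|/L$ of its members.

For $L\ge100$, put $\tau=(\ln L)^3/L$, so that $\tau<1$, and define
$$\eta_v(L)=\frac{v\ln(v+1)}{\ln(1/\tau)}+\frac1L+\frac{1+\ln L}{\tau L}.$$
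As $L\to\infty$,
$$\eta_v(L)=\frac{v\log(v+1)+o(1)}{\log L}.\tag{1}$$

**Lemma 7.** *Let $A$ be a set of $N\ge1$ atoms over a set $V$ of $v$ variables, and let $\eta=\eta_v(L)$. There are numbers $P_\theta(h)>0$, for $h\in A$ and valuations $\theta$ of $V$, such that:*

- (i) *for every $\theta$ and every fact $t$, the sum of $P_\theta(h)$ over the $h\in A$ with $h\theta=t$ is at most 1;*
- (ii) *for every $h\in A$ and every $L$-spread $\Theta$, the average of $P_\theta(h)$ over $\theta\in\Theta$ is at least $N^{-\eta}$.*

**Proof.** For a string $\pi$, let $w(\pi)$ be the number of members of $A$ that begin with $\pi$. Call an expression $u$ *heavy after* $\pi$ if $w(\pi u)>\tau w(\pi)$.

(1) *A randomized decoder.* Given $\theta$ and $t$, the decoder guesses a preimage of $t$, one symbol at a time. Let $\pi$ be the string written so far. The decoder fails if $w(\pi)=0$ or if $\pi\theta$ is not a prefix of $t$. Otherwise, it outputs $\pi$ if $\pi$ is a complete atom. If $\pi$ is incomplete, let $g$ be the subexpression of $t$ that starts immediately after $\pi\theta$. The next symbol is chosen by one of three rules.

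- (a) If $g\ne X\theta$ for all $X\in V$, write the first symbol of $g$.
- (b) If $g=X\theta$ for some $X\in V$, and no $u$ that is heavy after $\pi$ satisfies $u\theta=g$, choose uniformly among the $v$ variables and the first symbol of $g$.
- (c) In the remaining situation, let $y$ be the first symbol of the lexicographically first heavy $u$ with $u\theta=g$. With probability $1-1/L$, write $y$. With probability $1/L$, write a symbol $z$ drawn from the distribution $w(\pi z)/w(\pi)$.

Let $P_\theta(h)$ be the probability of output $h$ on input $(\theta,h\theta)$. Then (i) holds.

(2) *The cost of decoding.* Fix $h=z_1\cdots z_\ell\in A$. For a position $p$, let $\pi_p=z_1\cdots z_{p-1}$, let $u_p$ be the subexpression of $h$ that starts at $p$, and put
$$\lambda_p=\ln\frac{w(\pi_p)}{w(\pi_pz_p)}\ge0.$$
The sum of the $\lambda_p$ telescopes to $\ln N$.

On input $(\theta,h\theta)$, a decoder that has written $\pi_p$ finds $g=u_p\theta$. Define the *cost* of $p$ as minus the natural logarithm of the probability that it next writes $z_p$. The costs sum to $-\ln P_\theta(h)$. We bound them rule by rule.

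*Rule (a).* Here $z_p$ is not a variable, so it is the first symbol of $g$. The cost is 0.

*Rule (b).* The cost is $\ln(v+1)$. Since $u_p\theta=g$, the expression $u_p$ is not heavy after $\pi_p$. Hence the $\lambda_{p'}$ at the positions occupied by $u_p$ sum to at least $\ln(1/\tau)$. For a fixed variable $X$, the occurrences $u_p$ with $u_p\theta=X\theta$ are disjoint, because a proper subexpression has a strictly smaller instance. Rule (b) therefore applies at no more than $v\ln N/\ln(1/\tau)$ positions.

*Rule (c), with $y=z_p$.* By convexity, the probability of writing $z_p$ is
$$1-1/L+e^{-\lambda_p}/L\ge e^{-\lambda_p/L}.$$
These positions cost at most $(\ln N)/L$ together.

*Rule (c), with $y\ne z_p$.* The cost is $\ln L+\lambda_p$. This situation requires $\theta$ to unify $u_p$ with an expression $u$ that is heavy after $\pi_p$ and does not start with $z_p$. The set of such expressions $u$ does not depend on $\theta$. They account for disjoint parts of the $(1-e^{-\lambda_p})w(\pi_p)$ members of $A$ that begin with $\pi_p$ but not with $\pi_pz_p$. So there are at most $\min(1,\lambda_p)/\tau$ of them. As $\Theta$ is $L$-spread, the average over $\Theta$ of this kind of cost at $p$ is at most
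$$\frac{\min(1,\lambda_p)}{\tau L}(\ln L+\lambda_p)\le\frac{1+\ln L}{\tau L}\,\lambda_p.$$

Adding the contributions, the average of $-\ln P_\theta(h)$ over $\Theta$ is at most $\eta\ln N$. Jensen's inequality gives (ii). □

Given $Q$ cases $(\theta_i,M_i)$ over $V$ and an integer $\rho\ge1$, call an atom $h$ over $V$ *$\rho$-popular* if $h\theta_i\in M_i$ for at least $Q/\rho$ indices $i$. A head with at most $\rho$ atoms that holds in all the cases contains a $\rho$-popular atom.

**Lemma 8.** *Suppose that $|V|=v$, that each $M_i$ has at most $n$ facts, and that any two distinct expressions over $V$ are unified by at most $Q/(\rho L)$ of the $\theta_i$. If $\eta=\eta_v(L)\le1/2$, there are at most $(\rho n)^{1/(1-\eta)}$ $\rho$-popular atoms. They can be listed in time polynomial in $\rho$ and the size of the cases, with degree independent of $v$.*

**Proof.** A fact has finitely many preimages under a valuation, so the set $A$ of popular atoms is finite. Assume $N=|A|\ge1$. For $h\in A$, the $\theta_i$ with $h\theta_i\in M_i$ form a sequence of length at least $Q/\rho$, which is therefore $L$-spread. Lemma 7 gives
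$$N\cdot\frac Q\rho\,N^{-\eta}\le\sum_{i=1}^Q\ \sum_{h\in A:\ h\theta_i\in M_i}P_{\theta_i}(h)\le Qn.$$
Thus $N^{1-\eta}\le\rho n$.

For the listing, let $m$ bound the sizes of the $M_i$. Call a nonempty string $\pi$ *viable* if $\pi\theta_i$ is a prefix of a fact of $M_i$ for at least $Q/\rho$ indices $i$. Viable strings have length at most $m$, and their nonempty prefixes are viable.

Complete each prefix of an atom to an atom by appending copies of a fixed constant. Completion commutes with valuations and is injective on strings of one length. The completions of viable strings are $\rho$-popular when each $M_i$ is replaced by the at most $m$ completions of prefixes of its facts. By the first part, there are at most $(\rho m)^2$ viable strings of each length.

We generate these strings by increasing length, trying every variable and every symbol of the $M_i$ as the next symbol. The complete ones are the popular atoms. □

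**Example 9.** For one variable the exponent is sharp, including the constant in (1). Two distinct expressions over $\{X\}$ are unified by at most one valuation, so the valuations $\{X/s^d(0)\}$ with $d\in[0,L)$ are $L$-spread. Consider the $(2R)^b$ atoms $q(u_1,\dots,u_b)$ in which each argument is $s^x(X)$ or $s^x(0)$ for some $x\in[0,R)$. Each of the valuations maps them into a set of $n=(R+L)^b$ facts. For $R=\lceil L\log L\rceil$, the number of atoms is $n^{1+(1-o(1))/\log L}$ as $L\to\infty$.

Valuations that are not spread satisfy common equations, which allow us to eliminate a variable. The next lemma is a form of the familiar dimension argument for unification [15, 17]. We prove the version that we need.

**Lemma 10.** *From a nonempty sequence $S$ of valuations of $V$, one can compute in polynomial time a set $V_S\subseteq V$ and a substitution $\sigma_S$ from $V$ to terms over $V_S$ with the following properties. Define the* span *$\langle S\rangle$ as the set of valuations $\theta$ such that $X\sigma_S\theta=X\theta$ for all $X\in V$.*

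- (i) *Every member of $S$ lies in $\langle S\rangle$.*
- (ii) *No two distinct expressions over $V_S$ are unified by all members of $S$.*
- (iii) *If $S'$ is $S$ followed by a valuation outside $\langle S\rangle$, then $V_S\subsetneq V_{S'}$.*

**Proof.** Order the variables by the size of their values under the first member of $S$, breaking ties in a fixed way. Leave $X$ out of $V_S$ exactly when some term $u$ over earlier variables is unified with $X$ by all members of $S$. By induction, $u$ can be taken over earlier variables of $V_S$, and we set $X\sigma_S=u$. For $X\in V_S$ we set $X\sigma_S=X$. This gives (i).

To find $u$, consider the tuple of values of $X$ under $S$. If it is the tuple of an earlier variable of $V_S$, use that variable. Otherwise all its entries must have the same outermost functor, and we recurse on the tuples of arguments.

For (ii), suppose that two such expressions exist. At their first difference, one has a variable $X\in V_S$ and the other has a term $u\ne X$, and all members of $S$ unify these two. If $u$ is a variable, the later of the two cannot be in $V_S$. Otherwise every variable of $u$ has a strictly smaller value than $X$, so $X\notin V_S$. Both are contradictions.

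For (iii), the sequences $S$ and $S'$ give the same order, so $V_S\subseteq V_{S'}$. If these sets are equal, then $X\sigma_S$ and $X\sigma_{S'}$ are terms over $V_S$ that all members of $S$ unify. By (ii), $\sigma_S=\sigma_{S'}$. By (i), the new valuation then lies in $\langle S\rangle$. □

## 5. Learnability result

Put $c_0=0$, and let $c_r$ be the positive solution of
$$c_r=c_{r-1}+1/c_r.\tag{2}$$
Thus $c_1=1$, $c_2=(1+\sqrt5)/2$, and $c_r\sim\sqrt{2r}$.

The algorithm Learn-By-Filters, shown in Fig. 1, keeps one tree of *filters* for each body. A filter of type $(V,\rho)$ handles cases over $V$ and heads with at most $\rho$ atoms. It first tries to collect cases with well-spread valuations. A case that would spoil the spread goes to a child with fewer variables. When the collection is complete, every head consistent with it contains one of a few popular atoms. Each of these atoms gets a child, which handles the remaining $\rho-1$ atoms of the head.

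For $\rho\ge1$, let $L_\rho=\lceil2^{c_\rho\nu}\rceil$. The *capacity* of a filter of type $(V,\rho)$ is $Q=\rho|V|L_\rho$ if $V\ne\emptyset$, and $Q=1$ otherwise. By increasing $n$ to a constant depending on $v$ and $r$, we may assume that $L_\rho\ge100$ and $\eta_v(L_\rho)\le1/2$ for $1\le\rho\le r$.

---

**Learn-By-Filters**(bodies, $r$, $n$)

1. For each body $B$, create an empty filter of type $(\mathrm{vars}(B),r)$.
2. For each example $M$ and each body $B$, offer all cases of $B$ in $M$ to the filter of $B$.

**Offering** $(\theta,M)$ **to a filter of type** $(V,\rho)$. Perform the first step that applies.

1. If $\rho=0$: store the case, unless one is already stored.
2. If $\theta\in\langle S\rangle$ for the label $S$ of some span child: offer $(\theta|_{V_S},M)$ to the oldest such child.
3. If fewer than $Q$ cases are stored:
   - append the case to the stored sequence;
   - for each subsequence $S$ of the stored valuations that ends with the new one, has length at most $|V|$, and has $V_S\ne V$, create an empty *span child* of type $(V_S,\rho)$, labelled $S$;
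   - if $Q$ cases are now stored, create an empty *atom child* of type $(V,\rho-1)$ for each atom that is $\rho$-popular in them.
4. Otherwise: offer $(\theta,M)$ to the child of each popular atom $a$ with $a\theta\notin M$.

*Fig. 1. A learning algorithm that does not enumerate heads.*

---

A case *passes* a filter if offering it would store nothing in that filter or below it. Offering such a case changes nothing. The hypothesis of the algorithm is the set of interpretations $M$ such that, for each body $B$, all cases of $B$ in $M$ pass the filter of $B$.

**Theorem 11.** *For every $(\beta,v,r)$-bias, Learn-By-Filters is a monotone one-sided learner that makes at most*
$$\beta\,n^r\,2^{(v^2c_r+o(1))\sqrt{\log n}}$$
*mistakes on $U_n$. Suppose that each body has at most $k$ atoms, the list of bodies has size $\ell$, and the interpretations have size at most $m$. Then an interpretation in $U_n$ is processed or classified in time $f(v,r)\,\ell\,n^{k+r}(n+m)^{O(1)}$, where $f$ depends only on $v$ and $r$ and the last exponent is an absolute constant.*

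**Proof.**

(1) *The learner is one-sided.* We show the following by induction on $|V|+\rho$. If a head $H$ over $V$ with at most $\rho$ atoms holds in all cases offered so far to a filter of type $(V,\rho)$, then it holds in every case that passes the filter.

For $\rho=0$, a case passes only after some case has been offered. The empty head holds in no case, so the claim is vacuous. For $\rho\ge1$, a passing case $(\theta,M)$ is handled by step 2 or step 4.

In step 2, we have $H\sigma_S\theta'=H\theta'$ for every $\theta'\in\langle S\rangle$. Hence $H\sigma_S$, a head over $V_S$, holds in all cases offered to the child. By induction it holds in $(\theta|_{V_S},M)$, so $H$ holds in $(\theta,M)$.

In step 4, $H$ holds in all $Q$ stored cases, so it contains a popular atom $a$. If $a\theta\in M$, we are done. Otherwise the case passes the child of $a$. That child has been offered only cases in which $a$ fails, and $H\setminus\{a\}$ holds in all of them. By induction it holds in $(\theta,M)$.

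Applying the claim to the head of each target clause shows that the hypothesis consists of models of the target.

(2) *The learner is monotone.* A case handled by step 2 is always sent to the same child later on. If a case reaches step 4, the filter is full and acquires no further children. By induction, a case that passes once passes forever.

(3) *The stored valuations are spread.* Consider a filter with $|V|=d\ge1$ and $\rho\ge1$. We claim that two distinct expressions are unified by at most $d$ of its stored valuations.

Suppose that $\theta_1,\dots,\theta_{d+1}$, in order of storage, all unify them. Put $S_i=(\theta_1,\dots,\theta_i)$. By Lemma 10(ii), $V_{S_i}\ne V$ for all $i\le d+1$. For $i\le d$, the sequence $S_i$ therefore labels a span child, and so $\theta_{i+1}\notin\langle S_i\rangle$. Lemma 10(iii) now gives $|V_{S_{d+1}}|\ge d$, a contradiction.

Since $d=Q/(\rho L_\rho)$, Lemma 8 applies when the filter is full. By (1) and the inequality $d\log(d+1)\le d^2$, the number of atom children is at most
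$$N_{d,\rho}=(\rho n)^{1/(1-\eta_d(L_\rho))}\le n\,2^{(d^2/c_\rho+o(1))\nu}.$$

(4) *The number of mistakes.* Consider trees whose root has at most $d$ variables and parameter $\rho$. Let $K(d,\rho)$ be the least common upper bound on their number of filters and their number of stored cases. We claim that
$$K(d,\rho)\le n^\rho\,2^{(d^2c_\rho+o(1))\nu}.\tag{3}$$

Clearly $K(d,0)=1$. With no variables, the popular atoms are the facts of the single stored case, so $K(0,\rho)\le1+nK(0,\rho-1)$. This gives (3) for $d=0$.

For a root with exactly $d\ge1$ variables and $\rho\ge1$, both numbers are at most
$$Q+Q^dK(d-1,\rho)+N_{d,\rho}K(d,\rho-1).$$
Here $Q=2^{(c_\rho+o(1))\nu}$. By induction, the second and third summands are at most $n^\rho2^{(\gamma+o(1))\nu}$, with
$$\gamma=\bigl(d+(d-1)^2\bigr)c_\rho\le d^2c_\rho\qquad\text{and}\qquad\gamma=d^2(1/c_\rho+c_{\rho-1})=d^2c_\rho,$$
respectively. The right side of (3) increases with $d$, so (3) follows.

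Every mistake causes a case to be stored. Hence there are at most $\beta K(v,r)$ mistakes.

(5) *The running time.* A body has at most $n^k$ cases in an example, and these are found by matching. Each case visits each filter at most once. By Lemmas 8 and 10, the work at a filter is bounded by a polynomial of absolute degree in $v$, $r$, $m$ and $Q^v$. Finally, $Q^v=n^{o(1)}$ and $K(v,r)\le n^{r+o(1)}$. These are at most $n$ and $n^{r+1}$, up to factors depending only on $v$ and $r$. □

By Lemma 5(1), the mistake bound of any one-sided learner bounds the length of chains. It therefore transfers to the original algorithm.

**Corollary 12.** *With any $(\beta,v,r)$-bias, Learn-Clausal-Theory revises its theory at most $K=\beta n^r2^{(v^2c_r+o(1))\sqrt{\log n}}$ times on $U_n$. It PAC-learns from $\lceil(2K+8\ln(1/\delta))/\varepsilon\rceil$ examples, whatever the alphabet and the size of the atoms.*

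Learn-By-Filters may reject an interpretation that Learn-Clausal-Theory accepts. Some such difference is necessary for its running time.

**Proposition 13.** *Given a set of interpretations, it is W[1]-hard, with parameter $v$, to decide whether some definite clause $q(\dots)\leftarrow p(X_1,\dots,X_v)$ is true in all of them.*

**Proof.** Deciding whether a $v$-partite graph has a clique with one vertex in each part is W[1]-hard [10]. We may assume $v\ge3$. Give the vertices distinct codes of equal length over the constants $0$ and $1$. The arguments of $q$ form $v$ blocks of this length.

For each pair of parts $\{a,b\}$, form an interpretation $M_{ab}$. Its only $p$-fact has $1$ in places $a$ and $b$, and $0$ elsewhere. For each edge between the two parts, it has a $q$-fact with the codes of the endpoints in blocks $a$ and $b$, and $0$ elsewhere.

A clique gives a true clause: put the code of its vertex from part $a$ in block $a$, with $X_a$ in place of $1$.

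Conversely, in a true clause every argument of the head is $0$, $1$ or a variable. An argument in block $a$ takes the value $0$ in every $M_{bc}$ with $a\notin\{b,c\}$, so it is $0$ or $X_a$. Thus block $a$ spells the same vertex in all $M_{ab}$, and these vertices form a clique. □

With these definite clauses as the bias, Learn-Clausal-Theory accepts $\{p(0,\dots,0)\}$ exactly when none of them survives. Unless FPT = W[1], its hypothesis cannot be evaluated from the examples in time $f(v)$ times a fixed polynomial.

## 6. Lower bounds

Both constructions use the body $p(X)$, unary predicates $q_1,\dots,q_r$, the functors $0$ and $s$, and the list constructors. We write $\underline x$ for $s^x(0)$, $\theta_d$ for $\{X/\underline d\}$, and $q_i[u_1,\dots,u_b]$ for $q_i$ applied to a list.

It suffices to treat $\beta=1$. For larger $\beta$, concatenate copies that use the bodies $p_1(X),\dots,p_\beta(X)$. The clauses of one copy are vacuously true in the interpretations of every other copy.

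The first construction arranges the atoms of Example 9 in a chain. The example's value of $X$ is divided into $r$ groups of binary digits. Each head atom records one group through the positions at which it contains $X$.

**Theorem 14.** *For every $r\ge1$, there are $(\beta,1,r)$-biases with chains of length $\beta n^r2^{(c_r-o(1))\sqrt{\log n}}$.*

**Proof.**

(1) *Parameters.* Fix $0<\gamma<1$ and let $n$ be large. Put $W_0=1$, and for $1\le i\le r$ put
$$b_i=\lfloor(1-\gamma)\nu/c_i\rfloor,\quad W_i=2^{b_1+\dots+b_i},\quad Z_i=\lfloor(n/r)^{1/b_i}\rfloor,\quad R_i=Z_i-W_i.$$
By (2), $c_i=1/c_1+\dots+1/c_i$. Hence
$$2^{(1-\gamma)c_i\nu-i}\le W_i\le2^{(1-\gamma)c_i\nu}.$$
For large $n$ we also have $(n/r)^{1/b_i}\ge2^{c_i\nu}$. It follows that $R_i\ge(1-2^{1-\gamma\nu})(n/r)^{1/b_i}$. Since $b_i\le\nu$, we get $R_i^{b_i}=(1-o(1))n/r$.

(2) *Clauses and examples.* An *index* is a tuple $\xi=((a_1,x_1),\dots,(a_r,x_r))$ with $a_i\in[0,2^{b_i})$ and $x_i\in[0,R_i)^{b_i}$. It determines the numbers
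$$d=\sum_{l=1}^ra_lW_{l-1},\qquad d_i=\sum_{l>i}a_lW_{l-1}.$$
Let $\mathrm{bin}(a_i)\in\{0,1\}^{b_i}$ list the binary digits of $a_i$, least significant first. Define $h_i=q_i[u_1,\dots,u_{b_i}]$, where
$$u_l=\begin{cases}s^{x_{il}}(X)&\text{if }\mathrm{bin}(a_i)_l=1,\\ \underline{x_{il}+d_i}&\text{otherwise.}\end{cases}$$
For $e\in[0,W_i)$, the fact $h_i\theta_{d_i+e}$ lists the numerals of the vector
$$(d_i,\dots,d_i)+x_i+e\,\mathrm{bin}(a_i).\tag{4}$$
It therefore belongs to the set $G_i$ of all facts $q_i[\underline{y_1},\dots,\underline{y_{b_i}}]$ with every $y_l\in[d_i,d_i+Z_i)$. Note that $d-d_i\in[0,W_i)$. Put
$$C_\xi=\bigl(h_1,\dots,h_r\leftarrow p(X)\bigr),\qquad M_\xi=\{p(\underline d)\}\cup\bigcup_{i=1}^r\bigl(G_i\setminus\{h_i\theta_d\}\bigr).$$
Then $M_\xi$ has at most $n$ facts, and $C_\xi$ is false in it.

(3) *The order.* Let $\phi(y)=\sum_l2^{l-1}y_l$, so that $\phi(\mathrm{bin}(a))=a$. At level $i$, order the pairs $(a,x)$ by decreasing value of
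$$\Psi_i(a,x)=\phi(x)+\tfrac12\bigl(W_{i-1}a(a+1)-a\bigr),$$
breaking ties arbitrarily. Order the indices lexicographically, with level $r$ most significant.

Let $\xi'$ come after $\xi$. We show that $C_{\xi'}$ is true in $M_\xi$. Let $i$ be the highest level at which the indices differ, with pairs $(a,x)$ in $\xi$ and $(a',x')$ in $\xi'$. Both indices have the same $d_i$. Put $e=d-d_i$ and $W=W_{i-1}$, where $d$ is the number determined by $\xi$. Then
$$Wa\le e\le W(a+1)-1.\tag{5}$$

The $i$th head atom $h_i'$ of $C_{\xi'}$ satisfies $h'_i\theta_d\in G_i$. It remains to show that $h_i'\theta_d\ne h_i\theta_d$. If the two were equal, (4) would give
$$x+e\,\mathrm{bin}(a)=x'+e\,\mathrm{bin}(a').$$
As the pairs differ, this forces $a\ne a'$. Applying $\phi$ gives $\phi(x')-\phi(x)=e(a-a')$, and hence
$$\Psi_i(a',x')-\Psi_i(a,x)=(a'-a)\Bigl(\tfrac12W(a+a'+1)-\tfrac12-e\Bigr).$$
By (5), the second factor is at least $1/2$ when $a'>a$, and at most $-1/2$ when $a'<a$. The difference is positive in both situations, contrary to the order.

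(4) *The length.* The pairs $(C_\xi,M_\xi)$ form a chain of length
$$W_r\prod_{i=1}^rR_i^{b_i}=n^r\,2^{(1-\gamma)c_r\nu-O(1)}.$$
Since $\gamma$ can be arbitrarily small, the theorem follows. □

Random examples do not arrive in a chosen order, so the PAC lower bound needs an independent chain.

**Theorem 15.** *For every $r\ge1$, there are $(\beta,1,r)$-biases with independent chains of length $\beta n^r2^{\Omega(\sqrt{\log n})}$.*

**Proof.** Put $b=\lfloor\nu\rfloor$, $R=\lfloor(n/(2r))^{1/b}\rfloor$ and $L=\lfloor e^{b/32}\rfloor$. For large $n$ we have $R\ge2^{\nu-1}\ge2L$ and $R^b=(1-o(1))n/(2r)$.

(1) *A set that differs from its shifts.* There is a set $I\subseteq[0,R)$ with the following property. For every integer $\Delta$ with $0<|\Delta|<L$, at least $R/32$ elements $x\in I$ satisfy $x+\Delta\in[0,R)\setminus I$.

To see this, choose $I$ uniformly at random. The at least $R/2$ pairs $(x,x+\Delta)$ inside $[0,R)$ form disjoint paths, so we can select at least $R/4$ disjoint pairs. Each has $x\in I$ and $x+\Delta\notin I$ with probability $1/4$, independently. By Hoeffding's inequality, the probability that fewer than one eighth of them do so is at most $e^{-R/128}$. There are fewer than $R$ values of $\Delta$, and $Re^{-R/128}<1$ for large $R$.

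(2) *Atoms separated by one valuation and merged by the others.* For $d\in[0,L)$, let
$$E_d=\{s^x(X):x\in I\}\cup\{\underline{x+d}:x\in[0,R)\setminus I\}.$$
This set has $R$ terms, and $\theta_d$ is injective on it. For any other $d'\in[0,L)$, part (1) with $\Delta=d'-d$ gives $|E_d\theta_{d'}|\le31R/32$. Let
$$A=\{q_1[\underline d,u_1,\dots,u_b]:d\in[0,L),\ u_1,\dots,u_b\in E_d\}.$$
Then $|A|=LR^b$, while for every $d\in[0,L)$,
$$|A\theta_d|\le R^b+L(31/32)^bR^b\le2R^b\le n/r.$$
If $h\in A$ has first list entry $\underline d$, no other member of $A$ has the image $h\theta_d$ under $\theta_d$.

(3) *The chain.* For $2\le i\le r$, let $A_i$ be a set of $\lfloor n/r\rfloor$ facts with predicate $q_i$. Take any $h_1\in A$, with first list entry $\underline d$, and any $h_i\in A_i$ for $i\ge2$. Pair the clause $h_1,\dots,h_r\leftarrow p(X)$ with the interpretation
$$\{p(\underline d)\}\cup\bigl((A\theta_d\cup A_2\cup\dots\cup A_r)\setminus\{h_1\theta_d,h_2,\dots,h_r\}\bigr).$$
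This interpretation has at most $n$ facts. It falsifies its own clause and satisfies all the others. The number of pairs is $LR^b\lfloor n/r\rfloor^{r-1}=n^r2^{\Omega(\nu)}$. □

Lemma 5 now combines Theorems 11, 14 and 15.

**Corollary 16.** *Fix $v,r\ge1$, and consider one-sided learning on $U_n$ in the worst case over $(\beta,v,r)$-biases.*

1. *For $\varepsilon\le1/4$ and $\delta=1/4$, the sample complexity is $\varepsilon^{-1}\beta n^r2^{\Theta(\sqrt{\log n})}$.*
2. *The optimal mistake bound is $\beta n^r2^{\Theta(\sqrt{\log n})}$.*
3. *For $v=1$, the optimal mistake bound is $\beta n^r2^{(c_r+o(1))\sqrt{\log n}}$.*

The interpretations of an independent chain are shattered by the theories over the bias. A class of VC-dimension $t\ge2$ requires $\Omega(t/\varepsilon)$ examples for sufficiently small $\varepsilon$ and $\delta$ [9]. So the sample lower bound persists when negative examples and two-sided error are allowed.

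Both constructions lie within the $jk$-clausal theories of [7], with $k=r+1$ and $j=2^{O(\sqrt{\log n})}$. Their examples have size $m=n^{1+o(1)}$. In terms of the size parameter $m$ used in [7], the worst-case sample complexity is therefore $\varepsilon^{-1}\beta m^{r+o(1)}$.

The upper bounds depend on the exact semantics of clauses. They fail for the *approximate models* that [7] defines by flattening, under which a ground instance of a clause counts only if its terms occur in the interpretation.

**Example 17.** Let $t$ and $t'$ be ground terms of the same size. Then $\{p(t)\}$ is an approximate model of $q(t')\leftarrow p(X)$ exactly when $t'\ne t$. Under this semantics, a $(1,1,1)$-bias can have independent chains of length exponential in $j$, already for $n=1$.

## 7. Related work and conclusions

The closest earlier result is that of De Raedt and Džeroski [7]. Their sample bound counts the clauses in the bias and does not depend on the examples. Ours counts only the bodies, and it depends on $n$ as far as Theorem 15 requires. The factor $\beta$ is also necessary in the worst case. The improvement thus concerns biases that allow few bodies and many heads.

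Measuring a propositional example by the number of attributes it contains goes back to Blum [5]. The relevant extremal result is Frankl's skew version of Bollobás's theorem [11]. It states that a sequence of set pairs with $|H_i|\le r$, $|M_i|\le n$, $H_i\cap M_i=\emptyset$, and $H_i\cap M_l\ne\emptyset$ for $l<i$ has length at most $\binom{n+r}{r}$. A fact has at most $(v+1)^j$ preimages of size at most $j$ under a valuation. Frankl's theorem therefore gives the mistake bound $\beta\binom{n(v+1)^j+r}{r}$, which is still exponential in $j$. Corollary 16 can be read as the analogue of that theorem for atoms with variables.

The general theory of one-sided learning and of the closure algorithm is developed by Natarajan [18], Helmbold et al. [12] and Darnstädt [6]. Ben-David et al. [4] give a recent treatment of learning from positive examples. These works express learnability through combinatorial dimensions, which we have estimated here for clauses. Khardon [14] and Arias and Khardon [1] learn Horn theories with functors from equivalence and membership queries. Arias and Khardon [2] bound the VC-dimension of first-order Horn theories. Their bounds depend on the numbers of clauses and terms in the target, whereas ours allow any number of heads of any size.

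Several ideas in the proofs have precedents. Lemma 10 rests on the theory of solved forms of equations [15], which is also used in program analysis [17]. Lemma 8 resembles the bounds for Kakeya sets and mergers over finite fields [8], although it is proved by a coding argument and uses no polynomials. The quadratic function in Theorem 14 and the balance between dimension and range recall Behrend's construction [3]. Taking powers of a set with one injective projection and several small ones, as in Theorem 15, is familiar from the arithmetic Kakeya problem [13].

Two constants remain open: the one in the mistake bound for $v\ge2$, which lies between $c_r$ and $v^2c_r$, and the one in the sample complexity, even for $v=1$. Also, the hypothesis of Learn-By-Filters is an efficiently evaluable test and not a clausal theory. We have not determined whether the same time and sample bounds can be reached with clausal hypotheses when two-sided error is allowed.
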